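# ON THE NUMBER OF CONVEX QUADRATIC CONSTRAINTS IN EXTENDED FORMULATIONS

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

We study exact descriptions of a convex polygon as the projection of a system of linear inequalities and $k$ convex quadratic inequalities, and ask how many linear inequalities one further quadratic inequality can save. Equations and auxiliary variables are not counted. For every fixed $k\ge0$ the saving can be exponential. There are polygons with an arbitrarily large number $E$ of edges for which $k+1$ convex quadratic and $O(\log E)$ linear inequalities suffice, while every description with $k$ convex quadratic inequalities needs $E^{\Omega(1)}$ linear ones. The lower bound even holds for $k$ second-order cone constraints of arbitrary dimension. For the steps from zero to one and from one to two convex quadratic inequalities, we give examples whose short description has only $O(\log E)$ variables. In particular, an explicit family of polygons, with irrational vertices, has an exponential gap between linear and semidefinite extension complexity.

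KEY WORDS: Convex quadratic inequalities, extended formulations, second-order cone, metric entropy.

## 1 Introduction

This paper asks what a single convex quadratic constraint is worth when its price is paid in linear constraints.

The question comes from Luo and Zhang [12]. They proved that affine images of sets defined by convex quadratic inequalities are closed. They also found a threshold in the number of nonlinear constraints. A quadratic function that is bounded below attains its infimum if at most one constraint is nonlinear, and it may fail to do so if two are. (Lee, Li and Pham [11] have extended the positive statement to one convex polynomial constraint.) Attainment passes to affine images, so two convex quadratic constraints cannot always be traded for one, even with auxiliary variables. But attainment cannot tell two constraints from three, and it says nothing about compact sets. We show that every additional constraint matters, already for polygons.

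To be precise, a *$(k,r)$-lift* of a set $P$ is a representation

$$P=\pi(X),\qquad X=\{z:\ g_i(z)\le0,\ i=1,\dots,k+r\},$$

where $\pi$ is affine, $g_1,\dots,g_k$ are convex of degree at most two, and the other $r$ functions are affine. The vector $z$ ranges over an affine space of any finite dimension, so linear equations are free. Let $r_k(P)$ be the least $r$ for which a $(k,r)$-lift exists. Thus $r_0(P)$ is the usual linear extension complexity.

Define $s_k(P)$ in the same way, but allow the first $k$ constraints to be second-order cone constraints $\|Az+a\|\le b^Tz+\beta$ of any dimension. Since $\|Az\|^2\le l$ is equivalent to $\|(2Az,l-1)\|\le l+1$, we have $s_k\le r_k$. Clearly $s_0=r_0$.

Our polygons have $2N+2$ edges, where $N=2^d$ is large. We prove the following.

(1) There is an explicit polygon with $r_1\le8d+5$ and $r_0\ge c\sqrt N/\log N$. Its short lift has $O(d)$ variables and rational coefficients of $O(d)$ bits. The nonlinear constraint is a disc in two variables.

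(2) There is a polygon with $r_2\le8d+5$ and $r_1\ge c\sqrt{N/\log N}$. Its short lift has $O(d)$ variables and rational coefficients.

(3) For every $k\ge1$ and every large $d$ divisible by $2k$, there is a rational polygon with $r_{k+1}\le8d+5$ and $s_k\ge c_kN^{1/(2k)}$. This polygon is found by counting, and its short lift has $O(N)$ variables.

For fixed $k$, the logarithmic upper bounds are optimal up to a constant factor.

The closest earlier work is as follows. Del Pia and Poskin [5] characterized the sets that have mixed binary formulations with one convex quadratic inequality. Roshchina and Tunçel [13] bounded from below the number of convex quadratic inequalities needed, without projection, to realize prescribed face dimensions. Scheiderer [15] showed that every closed convex semialgebraic set in the plane has a second-order cone lift. Ben-Tal and Nemirovski [2] showed that a disc can be approximated within $\epsilon$ by a lift with $O(\log(1/\epsilon))$ linear inequalities. By (1), their theorem has no exact counterpart, even when the set to be described is a polygon.

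Fiorini, Rothvoß and Tiwary [8] proved that generic $E$-gons have $r_0\ge\sqrt{2E}$. Their transcendence argument cannot give (1), where all the data are algebraic. The survey [6] asks for polytopes with an exponential gap between the sizes of linear and semidefinite lifts. The largest gap for polytopes of which we are aware is $\Omega(n^2)$ against $O(n\log n)$, due to Fawzi, Saunderson and Parrilo [7]. Larger gaps are known for matrices that are not slack matrices of polytopes [16]. Statement (1) answers the question of [6].

Section 2 introduces the polygons and the construction behind all the upper bounds. Section 3 proves (1) and (2) by comparing algebraic degrees. Section 4 proves (3) by comparing metric entropies. Section 5 lists what remains open.

We write $\|\cdot\|$ for the Euclidean norm and the associated operator norm, and $\|\cdot\|_1$ for the $l_1$ norm. The letters $c$ and $C$ denote positive constants that depend at most on $k$ and may change from line to line.

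## 2 A family of polygons

We first record that a polygon always needs logarithmically many inequalities.

**Lemma 1** *If a polygon with $E$ edges has a $(k,r)$-lift, then $E\le2^{k+r+1}$.*

**Proof:** For an edge $F$, let $I(F)$ be the set of inequalities that are tight on all of $X_F=X\cap\pi^{-1}(F)$. Let $V$ be the space of directions along which all $g_i$, $i\in I(F)$, are constant.

Some point of $X_F$ makes only these inequalities tight. From it we can move a little in both senses along any vector of $V$ and stay feasible. Hence the image of $V$ is parallel to $F$. Conversely, a convex quadratic function that is constant on a segment is constant on every parallel line. So $V$ contains all differences of points of $X_F$.

Thus $I(F)$ determines the direction of $F$, and at most two edges have a given direction. **Q.E.D.**

Let $d\ge2$ and $N=2^d$, and let $J$ be the set of the $N$ odd integers $j$ with $|j|<N$. For $u\in[0,\frac12]^J$, put $u_j=0$ for even $j$ and define

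$$P(u)=\{(x,y):\ |x|\le N-1,\ \ y\le N^2,\ \ y\ge2jx-j^2-u_j\ \text{ for all integers } -N<j\le N\}.$$

In words, we take the tangents to $y=x^2$ at the integers and lower every second one. Since $2jx-j^2=x^2-(x-j)^2$, the line with index $j\in J$ gives the lower boundary exactly where $|x-j|\le(1-u_j)/2$. The even lines give the edges in between. So $P(u)$ has $2N+2$ edges, every lower vertex lies on an odd line $j$ with $|x-j|\le\frac12$, and

$$\max\{2jx-y:\ (x,y)\in P(u)\}=j^2+u_j,\qquad j\in J. \tag{2.1}$$

The idea of the construction is simple. The region above the odd tangents has a lift with $O(d)$ linear inequalities. Adding a small disc to it moves all $N$ edges at once and rounds the corners. The even tangents then cut the rounded corners off. We need a version of this in which the disc is replaced by a set of higher dimension.

We use a Klee–Minty cube [9] that projects onto points of a parabola. This is the folding device of [2]; see [3] for the parabola. With $s_0=0$, put

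$$e_b^{\pm}(s)=s_{b-1}+2^{b-1}\mp s_b,\qquad K=\{s\in\Re^d:\ e_b^{\pm}(s)\ge0,\ b=1,\dots,d\}.$$

By induction, $|s_b|\le2^b-1$ on $K$. Hence $2\le e_b^++e_b^-\le2N$ on $K$. The vertices of $K$ are therefore given by

$$s_b=\sigma_b(s_{b-1}+2^{b-1}),\qquad\sigma\in\{+,-\}^d.$$

Another induction shows that $s_d$ takes each value $j\in J$ at exactly one vertex. Call this vertex $s(j)$ and its signs $\sigma_b(j)$. Squaring and summing the last equations shows that the affine function

$$h(s)=\sum_{b=1}^d(2^bs_{b-1}+4^{b-1})$$

satisfies $h(s(j))=j^2$.

Next, split $\{1,\dots,d\}$ into consecutive nonempty blocks $B_1,\dots,B_k$, and choose numbers $\rho_1,\dots,\rho_d\ge1$. Put

$$R=\prod_b\rho_b,\qquad\tau=\frac1{dNR^2},\qquad p_0(j)=1,\qquad p_i(j)=\prod_{b\in B_i,\ \sigma_b(j)=+}\rho_b\quad(1\le i\le k).$$

For $t=(t_*,t_0,\dots,t_k)\in\Re^{k+2}$ let

$$\ell_j(t)=jt_*+\sum_{i=0}^kp_i(j)t_i .$$

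**Lemma 2** *Let $Y\subset\Re^{k+2}$ contain $0$ and have a $(k',0)$-lift. Suppose that each $\ell_j$, $j\in J$, attains its minimum over $Y$ at a point $t^j$ with $\|t^j\|_1\le\tau$. Put $u_j=-\ell_j(t^j)$. Then $u\in[0,\frac12]^J$, and $P(u)$ has a $(k',8d+5)$-lift.*

*This lift adds $O(d)$ variables to the lift of $Y$. If all $\rho_b=1$, the added coefficients are integers of $O(d)$ bits.*

**Proof:** We have $0\le u_j\le\max(N,R)\,\tau\le\frac12$.

Introduce variables $q_1,\dots,q_d$. Write $\bar q_b=1$ if $b$ starts a block, and $\bar q_b=q_{b-1}$ otherwise. Let $W$ be the polytope of pairs $(s,q)$ defined by the $4d$ inequalities

$$|q_b-\rho_b\bar q_b|\le Re_b^+(s),\qquad|q_b-\bar q_b|\le Re_b^-(s),\qquad b=1,\dots,d. \tag{2.2}$$

They imply $s\in K$. At $s=s(j)$, one right-hand side in each pair is zero and the other is at least $2R$. So there is exactly one $q(j)$ with $(s(j),q(j))\in W$. Its coordinate at the last index $b_i$ of $B_i$ is $p_i(j)$. Define

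$$\Phi(x,t)=\max_{(s,q)\in W}\Big\{2s_dx-h(s)+s_dt_*+t_0+\sum_{i=1}^kq_{b_i}t_i\Big\}.$$

Then

$$\Phi(x,t)\ge2jx-j^2+\ell_j(t),\qquad j\in J. \tag{2.3}$$

We claim that equality holds in (2.3) when $|x-j|\le\frac12$ and $\|t\|_1\le\tau$. Take $(s,q)\in W$. Write $s$ as a convex combination of vertices of $K$, with weight $1-\theta$ on $s(j)$. For $j'\in J\setminus\{j\}$ we have $(x-j')^2-(x-j)^2\ge2$. Therefore

$$2s_dx-h(s)\le2jx-j^2-2\theta.$$

Each $e_b^\pm$ that vanishes at $s(j)$ is at most $2N\theta$ at $s$. Thus (2.2) gives

$$|q_b-q_b(j)|\le\rho_b|\bar q_b-\bar q_b(j)|+2NR\theta,$$

and hence $|q_b-q_b(j)|\le2dNR^2\theta=2\theta/\tau$. Also $|s_d-j|\le2N\theta\le2\theta/\tau$. The terms involving $t$ therefore exceed $\ell_j(t)$ by at most $2\theta$. This proves the claim.

Now consider the system

$$t\in Y,\qquad y\ge\Phi(x,t),\qquad y\ge\Phi(x-1,0)+2x-1,\qquad|x|\le N-1,\qquad y\le N^2.$$

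By linear programming duality, each inequality involving $\Phi$ can be written with $4d$ nonnegative variables, linear equations, and one more linear inequality. This gives $8d+5$ linear inequalities in all.

Since $\Phi(x,0)=\max_{j\in J}(2jx-j^2)$, the third condition is equivalent to the even inequalities of $P(u)$. By (2.3), the first two conditions imply the odd ones. So the projection to the $(x,y)$-plane lies in $P(u)$. By the claim, with $t=t^j$, the projection contains every lower vertex of $P(u)$. Increasing $y$ gives the two upper vertices. The projection is convex, so it equals $P(u)$. **Q.E.D.**

## 3 One and two convex quadratic constraints

One ellipse produces a separate square root for each edge, and two ellipses produce a sum of two. We show that a short lift with fewer nonlinear constraints cannot produce that many independent irrationalities. The counting step follows the method used for lower bounds on polynomials with algebraic coefficients; see Strassen [17] and especially Baur and Halupczok [1].

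**Lemma 3** *Let $k\in\{0,1\}$ and let $m$ be large. Suppose that $m$ of the numbers $u_j$ each have degree at most $2^{k+1}$ over $\mathbb Q$, and together generate a field of degree $2^{(k+1)m}$. Then $r_k(P(u))\ge c\sqrt{m/\log m}$.*

**Proof:** Take a $(k,r)$-lift. Choose coordinates $z=(z',z'')$ such that $z'$ has at most $r+2$ components, and $\pi$ and the linear constraints depend only on $z'$. If $k=1$, minimize $g_1$ over $z''$. The infimum is either identically $-\infty$, in which case we drop the constraint, or it is always attained and is a convex quadratic function of $z'$. So we may assume that there are at most $r+2$ variables. Let $\theta\in\Re^D$ list all coefficients of the lift, where $D\le C(r+2)^2$.

Say that a matrix has *degree at most $\nu$* if it is the value at $\theta$ of a matrix of integer polynomials divided by one integer polynomial, all of degree at most $\nu$, with the denominator nonzero at $\theta$. A sum or product of two such matrices has degree at most $2\nu$. By Cramer's rule, a consistent linear system with such data and at most $r+2$ unknowns has a solution, and a basis of its kernel, of degree at most $C(r+2)\nu$. We use only a bounded number of these operations. The resulting quantities, which we call *simple*, thus have degree at most $(r+2)^C$.

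Fix $j$ and put $h_j=j^2+u_j$. Choose a point of the lift that attains the maximum in (2.1). Turn the linear inequalities active there into equations and delete the others. By convexity the maximum does not change. Parametrizing the solutions of the equations, we get

$$h_j=a_0+\max\{a^T\xi:\ g(\xi):=\xi^TQ\xi+2b^T\xi+\gamma\le0\},$$

with simple data and $Q$ positive semidefinite. If there is no quadratic constraint, then $g=0$.

**Case 1.** $a=0$. Then $h_j=a_0$ is simple. This case always occurs if $k=0$.

**Case 2.** $a\ne0$ and $b$ is not in the range of $Q$. Choose a simple $\xi_0$ with $Q\xi_0=0$ and $b^T\xi_0\ne0$, and put $\lambda=a^T\xi_0/(2b^T\xi_0)$. The function $a^T\xi-\lambda g(\xi)$ is constant on lines parallel to $\xi_0$, and each such line meets $\{g=0\}$. The constrained maximum is attained on $\{g=0\}$. So $h_j-a_0$ is the unconstrained maximum of this quadratic function. It is found by solving a linear system, and hence $h_j$ is simple.

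**Case 3.** $a\ne0$ and $b=Qb'$. Since the maximum is finite, also $a=Qa'$. We may take $a'$ and $b'$ simple, and

$$(h_j-a_0+a^Tb')^2=(a^Ta')(b^Tb'-\gamma).$$

In all cases $h_j$ is a root of a monic polynomial of degree $e=2^k$ with simple coefficients. Reduce the powers of an indeterminate $X_j$ modulo this polynomial and clear denominators. For $0\le i<2e$ we obtain integer polynomials $F_{j,i}(\Theta,X_j)$, of degree less than $e$ in $X_j$ and at most $(r+2)^C$ in $\Theta$, such that

$$F_{j,i}(\theta,h_j)=\beta_jh_j^i,\qquad\text{with }\beta_j\ne0\text{ independent of }i.$$

Let $j$ run over the $m$ given indices. The $(2e)^m$ products $\prod_jh_j^{i_j}$ span a field of degree $(2e)^m$, so they are linearly independent over $\mathbb Q$. Hence so are the polynomials $\prod_jF_{j,i_j}$. Counting the monomials available to them gives

$$(2e)^m\le e^m\big(1+m(r+2)^C\big)^D.$$

If $r\le m$, this yields $m\le C(r+2)^2\log m$, as required. If $r>m$ there is nothing to prove. **Q.E.D.**

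We use the standard fact from Kummer theory that the square roots of $m$ positive integers generate a field of degree $2^m$ if no nonempty product of these integers is a square.

**Theorem 1** *Let $N=2^d$ be sufficiently large.*

*(a) Let $u_j=\sqrt{1+j^2}/(2dN)$ for $j\in J$. Then $P(u)$ has a $(1,8d+5)$-lift with $O(d)$ variables and rational coefficients of $O(d)$ bits, whose nonlinear constraint is a disc in two variables. Moreover $r_0(P(u))\ge c\sqrt N/\log N$.*

*(b) For some $u$, the polygon $P(u)$ has a $(2,8d+5)$-lift with $O(d)$ variables and rational coefficients, and $r_1(P(u))\ge c\sqrt{N/\log N}$.*

**Proof:** We apply Lemma 2 with one block, all $\rho_b=1$, and $t_1=0$. Then $\tau=1/(dN)$ and $\ell_j(t)=jt_*+t_0$.

(a) The disc $Y=\{t_*^2+t_0^2\le\tau^2/4\}$ gives the lift.

For the lower bound, consider the primes $p\equiv1\pmod 4$ in $[N/6,N/3]$. By the prime number theorem for arithmetic progressions, there are at least $cN/\log N$ of them. Each divides $1+j^2$ for some odd $j$ with $0<j<p$. If $p^2$ also divides this number, replace $j$ by $j+2p$. Thus $p$ occurs with exponent one in some $1+j^2$ with $j\in J$.

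Form the matrix over $\mathbb F_2$ whose $(j,p)$ entry is the exponent of $p$ in $1+j^2$. It has no zero column. It has at most two ones in each row, since $1+j^2\le N^2<(N/6)^3$. A basis chosen among its rows must cover every column, so it has $m\ge cN/\log N$ members. The corresponding $u_j$ generate a field of degree $2^m$. Lemma 3 with $k=0$ gives the bound.

(b) Choose distinct primes $p_{ij}>2N^2$ for $i\in\{1,2\}$ and positive $j\in J$. By the Chinese remainder theorem there is a positive integer $A$ with

$$iA+j^2\equiv p_{ij}\pmod{p_{ij}^2}\qquad\text{for all these } i,j.$$

If $p_{ij}$ divides $i'A+j'^2$, then it divides $i'j^2-ij'^2$, whose absolute value is less than $2N^2$. This number is then zero. Since $j$ and $j'$ are odd and positive, $(i',j')=(i,j)$. So no nonempty product of the numbers $iA+j^2$ is a square.

Let $Y$ be the Minkowski sum of the ellipses $\{t_*^2+t_0^2/(iA)\le\epsilon^2\}$, $i=1,2$. Take $\epsilon>0$ rational and so small that $\|t\|_1\le\tau$ on $Y$. Lemma 2 gives the lift, with

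$$u_j=\epsilon\big(\sqrt{A+j^2}+\sqrt{2A+j^2}\big).$$

Each $u_j$ generates the same quartic field as its two square roots. So Lemma 3 applies with $k=1$ and $m=N/2$. **Q.E.D.**

**Corollary 1** *The polygons of Theorem 1(a) are projections of spectrahedra defined by matrices of order $8\log_2N+7$, while every polyhedron that projects onto them has at least $c\sqrt N/\log N$ facets.*

**Proof:** A disc is described by a $2\times2$ linear matrix inequality. Append the linear inequalities as diagonal entries. **Q.E.D.**

## 4 Any number of quadratic constraints

Lemma 3 began by removing all but $r+2$ variables. That step is not available with two or more nonlinear constraints, so we can no longer bound the number of coefficients. Instead we count how much of a lift is visible at a given precision.

At precision $e^{-L}$, a lift with $k$ nonlinear constraints will turn out to have $O((r+k+2)^2L^{2k-2})$ visible parameters. We first show that $k+1$ constraints supply a constant multiple of $L^{2k}$ parameters.

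**Lemma 4** *Let $k\ge1$ and $N=n^{2k}$, where $n\ge2$ is a power of two. There is a cube in $[0,\frac12]^J$, with side at least $e^{-Cn}$, such that for every $u$ in it the polygon $P(u)$ has a $(k+1,8d+5)$-lift with $O(N)$ variables.*

**Proof:** Use $k$ blocks of length $2\log_2n$. In each block let the numbers $\rho_b$ be $e^{1/n},e^{2/n},e^{4/n},\dots$. Then

$$p_i(j)=e^{a_i(j)/n},\qquad i=1,\dots,k,$$

where $j\mapsto a(j)$ is a bijection from $J$ onto $\{0,\dots,n^2-1\}^k$. Also $R\le e^{kn}$, so $\tau\ge e^{-Cn}$. Write $p(j)=(p_0(j),\dots,p_k(j))$.

Let $\Delta$ be the standard simplex in $\Re^{k+1}$. Let $\mathcal C\subset\Re^J$ be the convex cone generated by the vectors

$$\big(1/\alpha^Tp(j)\big)_{j\in J},\qquad\alpha\in\Delta.$$

It is closed, because its generators form a compact subset of the open positive orthant. We first find a cube in $\mathcal C$.

For $p>0$ and complex $\zeta_0,\dots,\zeta_k$ with positive real parts and sum one, Dirichlet's integral (see [4]) reads

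$$\prod_{i=0}^kp_i^{-\zeta_i}=\int_\Delta\ \prod_{i=0}^k\frac{\alpha_i^{\zeta_i-1}}{\Gamma(\zeta_i)}\ \frac{d\alpha}{\alpha^Tp}, \tag{4.1}$$

where $d\alpha=d\alpha_1\cdots d\alpha_k$. It follows by substituting $w=\lambda\alpha$ in $\int_{w>0}\prod_i w_i^{\zeta_i-1}e^{-w^Tp}\,dw$.

Let $v\in\Re^J$ satisfy $|v_j|\le\epsilon$ for all $j$. Its discrete Fourier expansion on $\{0,\dots,n^2-1\}^k$ has the form

$$v_j=\sum_\xi c_\xi\prod_{i=0}^kp_i(j)^{-\mathrm i\xi_i},\qquad|c_\xi|\le\epsilon.$$

Here $(\xi_1,\dots,\xi_k)$ runs over the $N$ points of $\frac{2\pi}n\{0,\dots,n^2-1\}^k$. We put $\xi_0=-\xi_1-\dots-\xi_k$, which is harmless because $p_0(j)=1$.

Put $\kappa=1/(k+1)$ and $f_j=\prod_ip_i(j)^{-\kappa}$, so that $e^{-n}\le f_j\le1$. Apply (4.1) with $\zeta_i=\kappa+\mathrm i\xi_i$ and take real parts. This gives

$$f_j(1+v_j)=\int_\Delta\phi(\alpha)\prod_{i=0}^k\alpha_i^{\kappa-1}\,\frac{d\alpha}{\alpha^Tp(j)},$$

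where

$$\phi(\alpha)=\Gamma(\kappa)^{-k-1}+\operatorname{Re}\sum_\xi c_\xi\prod_{i=0}^k\frac{\alpha_i^{\mathrm i\xi_i}}{\Gamma(\kappa+\mathrm i\xi_i)}.$$

By Stirling's formula, $1/|\Gamma(\kappa+\mathrm i\omega)|\le Ce^{2|\omega|}$ for real $\omega$. Moreover $\sum_i|\xi_i|\le4\pi kn$. So $\phi\ge0$ if $\epsilon=e^{-Cn}$ with $C$ large enough. Consequently $\mathcal C$ contains the cube with centre $f$ and half-side $\epsilon e^{-n}$. Multiply this cube by $\tau/6$. The result is a cube in $\mathcal C$, with side at least $e^{-Cn}$, all of whose points have coordinates at most $\tau/3$.

Let $u$ be in this cube. By Carathéodory's theorem,

$$u_j=\sum_{l=1}^N\frac{\gamma_l}{(\alpha^l)^Tp(j)},\qquad\gamma_l\ge0,\quad\alpha^l\in\Delta.$$

Taking the index $j$ with $a(j)=0$ shows that $\sum_l\gamma_l\le\tau/3$. Let $Y$ be the set of $t$ with $t_*=0$ for which some $z\in\Re^N$ satisfies the $k+1$ convex quadratic inequalities

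$$\sum_l\gamma_l(\alpha_0^lz_l^2-2z_l)\le t_0,\qquad\sum_l\gamma_l\alpha_i^lz_l^2\le t_i\quad(i=1,\dots,k).$$

Then $0\in Y$, and on $Y$ we have

$$\ell_j(t)\ge\sum_l\gamma_l\big((\alpha^l)^Tp(j)\,z_l^2-2z_l\big)\ge-u_j.$$

Equality holds when $z_l=1/(\alpha^l)^Tp(j)$ and all $k+1$ inequalities are tight. At that point $0<z_l\le1$, so $\|t\|_1\le3\sum_l\gamma_l\le\tau$. Lemma 2 completes the proof. **Q.E.D.**

For the lower bound we normalize the lifts, round them and count, as Rothvoß [14] and Fiorini, Rothvoß and Tiwary [8] did for linear lifts. The object that we round is a matrix function of the Lagrange multipliers, whose order does not depend on the number of variables. It is analytic, so the classical entropy estimate by Taylor coefficients [10] applies to it.

**Lemma 5** *Let $k\ge1$, let $N$ be large in terms of $k$, and let $1/\delta\ge N^5$ be an integer. Put $L=\log(1/\delta)$. Every axis-parallel cube of side $\delta$ in $[0,\frac12]^J$ contains a rational point $u$ with*

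$$s_k(P(u))+k+2\ \ge\ c\,\sqrt N/L^{k-1}.$$

**Proof:** The cube contains at least $\delta^{-N}$ points of $\delta^2\mathbb Z^J$. Let $r$ be the largest value of $s_k(P(u))$ at these points. We may assume $r\le N$. For each of the points, fix a lift with $k$ second-order cone constraints and $r$ linear constraints. Put $m=r+k+2$ and $\eta=\delta^8$.

*Step 1: normalization.* Choose a feasible preimage of each of the $2N+2$ vertices. Restrict the lift to the affine hull of these preimages, which does not change its projection. Take their average as the origin.

Consider a cone constraint. If the origin maps to the interior of the cone, an automorphism of the cone moves its image to $(1,0,\dots,0)$. Otherwise all the chosen preimages map into a single ray of the cone, and the constraint is linear on their affine hull. A linear constraint that is tight at the origin is tight at all the chosen preimages, and can be replaced by $0\le1$. After scaling, the lift therefore has the form

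$$\|A_iz\|\le1+b_i^Tz\quad(i=1,\dots,k+r),\qquad A_i=0\ \text{ for }i>k. \tag{4.2}$$

Define a linear map into $\Re^m$ by

$$Mz=\big(\pi(z)-\pi(0),\ b_1^Tz,\dots,b_{k+r}^Tz\big).$$

We may factor out the common kernel of $M,A_1,\dots,A_k$.

At the chosen preimages the numbers $1+b_i^Tz$ are nonnegative with average one, so they are at most $2N+2$. The diameter of $P(u)$ is $O(N^2)$. Hence, for large $N$, every chosen preimage satisfies

$$\|Mz\|^2+\sum_{i=1}^k\|A_iz\|^2\le N^5. \tag{4.3}$$

For positive $\nu_1,\dots,\nu_k$, define

$$H_i=A_i^TA_i+\eta M^TM,\qquad G(\nu)=M\Big(\sum_{i=1}^k\nu_iH_i\Big)^{-1}M^T.$$

The inverse exists, and $G(\nu)$ is an $m\times m$ matrix.

*Step 2: $G$ and $\pi(0)$ determine the grid point.* Mark the data of a second grid point by primes. Suppose that

$$\|\pi(0)-\pi'(0)\|\le\eta,\qquad\|G(\nu)-G'(\nu)\|\le\eta^3\quad\text{for all }\nu\in[\eta,2]^k. \tag{4.4}$$

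We show that $u=u'$.

Put $Q_i(z)=z^T(H_i+\eta\sum_lH_l)z$. Let $z$ be the chosen preimage of a vertex of $P(u)$, and consider the convex function

$$F(z')=\eta^{-1}\|M'z'-Mz\|+\max_{1\le i\le k}\big(Q_i'(z')-Q_i(z)\big).$$

It is the maximum, over $\|w\|\le1/\eta$ and over $\mu$ in the standard simplex of $\Re^k$, of

$$\Big(\sum_i\mu_iQ_i'(z')-w^TM'z'\Big)-\Big(\sum_i\mu_iQ_i(z)-w^TMz\Big).$$

Let $\nu_i=\mu_i+\eta$. The first bracket has minimum $-\frac14w^TG'(\nu)w$ over $z'$. The second is at least $-\frac14w^TG(\nu)w$. The whole expression is convex in $z'$ and linear in $(w,\mu)$, which ranges over a compact convex set. The minimax theorem and (4.4) therefore give

$$\inf F\le\max_{w,\mu}\tfrac14w^T\big(G(\nu)-G'(\nu)\big)w\le\eta/4.$$

Choose $z'$ with $F(z')\le\eta$. By (4.3) we have $Q_i(z)\le\|A_iz\|^2+2\eta N^5\le2N^5$. Also $Q_i'(z')\ge\|A_i'z'\|^2\ge0$. With $\sigma=(3\eta N^5)^{1/2}<1$, it follows that

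$$\|M'z'-Mz\|\le\eta(\eta+2N^5)\le\sigma,\qquad\|A_i'z'\|^2\le\|A_iz\|^2+\sigma^2.$$

Together with (4.2), these give $\|A_i'z'\|\le1+2\sigma+b_i'^Tz'$ for all $i\le k+r$. So $z'/(1+2\sigma)$ is feasible for the second lift. The distance from its projection to $\pi(z)$ is at most

$$\eta+\sigma+2\sigma N^{5/2}\le7N^5\delta^4.$$

This holds for every vertex of $P(u)$, and also with the two polygons exchanged. By (2.1),

$$|u_j-u_j'|\le14N^6\delta^4<\delta^2\qquad\text{for all }j\in J.$$

Since both points lie in $\delta^2\mathbb Z^J$, they are equal.

*Step 3: counting.* The function $G$ is homogeneous of degree $-1$. So the second condition in (4.4) holds if the functions

$$\widehat G(\omega)=G(e^{\omega_1},\dots,e^{\omega_{k-1}},1)$$

and $\widehat G'(\omega)$ differ in norm by at most $\eta^4$ on the real box $|\omega_i|\le\log(2/\eta)$. For $k=1$ the box is a single point.

Let $\omega$ be complex with $|\operatorname{Im}\omega_i|<\pi/2$, and let $\nu=(e^{\omega_1},\dots,e^{\omega_{k-1}},1)$. The matrix $\sum_i\nu_iH_i$ has positive definite real part, so it is invertible. If $(\sum_i\nu_iH_i)\zeta=M^Tw$, then

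$$\eta\|M\zeta\|^2\le\operatorname{Re}\ \zeta^*\Big(\sum_i\nu_iH_i\Big)\zeta\le\|M\zeta\|\,\|w\|.$$

Hence $\widehat G$ is holomorphic on this domain, and $\|\widehat G\|\le1/\eta$ there.

Cover the box by at most $CL^{k-1}$ cubes of side one. Expand each entry of $\widehat G$ in a Taylor series about the centre of each cube. By Cauchy's estimate on the polydisc of radius one, all coefficients lie in $[-1/\eta,1/\eta]$. Let $\beta=\lceil7\log_2(1/\eta)\rceil$. For each coefficient whose exponents are all less than $\beta$, record the interval $[l\eta^6,(l+1)\eta^6)$, $l\in\mathbb Z$, that contains it. Record also the cell containing $\pi(0)$ in a square grid of side $\eta/2$.

Suppose that two lifts have the same record. On each cube every variable is within $\frac12$ of the centre. So corresponding entries of $\widehat G$ and $\widehat G'$ differ there by at most

$$2^{k-1}\eta^6+2\eta^{-1}(k-1)2^{k-1-\beta}\le C\eta^6\le\eta^4/m.$$

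Thus (4.4) holds, and by Step 2 the two lifts belong to the same grid point.

A record involves at most $Cm^2L^{2k-2}$ numbers, and there are at most $e^{CL}$ possibilities for each. Comparing with the number of grid points, we get

$$NL\le Cm^2L^{2k-1}.$$

This is the asserted bound on $m$. **Q.E.D.**

Combining the two lemmas gives the main result.

**Theorem 2** *For every $k\ge1$ there is $c_k>0$ with the following property. If $d$ is sufficiently large and divisible by $2k$, and $N=2^d$, then some polygon $P$ with $2N+2$ edges and rational vertices satisfies*

$$r_{k+1}(P)\le8d+5\qquad\text{and}\qquad r_k(P)\ge s_k(P)\ge c_kN^{1/(2k)}.$$

**Proof:** Put $n=N^{1/(2k)}$. The cube of Lemma 4 contains a cube of side $\delta=2^{-Cn}$, for some integer $C$ depending only on $k$. For large $n$ we have $1/\delta\ge N^5$. Lemma 5 gives a rational $u$ in this cube with

$$s_k(P(u))+k+2\ge c\,n^k/(Cn)^{k-1}.$$

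Hence $s_k(P(u))\ge c_kn$ for large $n$. The upper bound holds throughout the cube by Lemma 4. **Q.E.D.**

## 5 Conclusions

For the attainment of a quadratic infimum, the dividing line lies between one and two nonlinear convex quadratic constraints [12]. For the number of inequalities in an exact description, there is a dividing line between $k$ and $k+1$ for every $k$. Theorems 1 and 2 show that the last constraint can replace exponentially many linear inequalities. This remains true when the other $k$ constraints may be second-order cones of any dimension. By Lemma 1, the number of inequalities in our short lifts has the smallest possible order.

Two restrictions remain. For $k\ge2$ our short lifts use $O(N)$ variables, and we do not know whether the gap stays exponential when variables are counted too. For $k=0$ the proof depends on the irrationality of the vertices. We do not know whether one convex quadratic constraint can save exponentially many linear inequalities for a rational polytope.
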